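\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Eigenvalue distribution of the random Green's matrix at fixed density: the superradiant modes of a large ball}
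\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scalar Helmholtz Green's matrix of $N$ independent uniform points in a three-dimensional ball, as $N\to\infty$ at an arbitrary fixed density. Let $b\propto N^{1/3}$ be the resonant optical thickness. We prove an explicit limit law for the complex eigenvalues whose decay rates $\Gamma$ exceed $b^\varepsilon$, for any fixed $\varepsilon\in(0,1)$. For $b^\varepsilon\le\Gamma\ll b/\ln b$, the fraction of rates above $\Gamma$ is asymptotic to $\frac{12}{5\pi}\sqrt{\ln\Gamma/(b\Gamma)}$, which excludes a $1/\Gamma$ distribution in this range. The largest rate is asymptotic to $b/\ln b$, and the number of superradiant modes is $N^{5/6+o(1)}$. The limits hold in probability.
\end{abstract}

\section{Introduction}

A Euclidean random matrix is obtained by evaluating a fixed function on all pairs of points of a random configuration \cite{mpz}. For scalar waves of wave number $k_0$ in three dimensions, the relevant function is the outgoing Green's function of the Helmholtz equation, and the matrix $\hat G$ has elements
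\begin{equation}\label{G}
G_{ij}=(1-\delta_{ij})\frac{\exp(\ii k_0|\br_i-\br_j|)}{k_0|\br_i-\br_j|},\qquad i,j=1,\dots,N.
\end{equation}
When the points are atoms or resonant scatterers, an eigenvalue $\lambda$ of $\hat G$ describes a collective mode. Its real part determines the frequency shift, and $\Gamma=1+\Im\lambda$ is the decay rate relative to that of one atom \cite{svid}. Modes with $\Gamma>1$ are called superradiant. The same eigenvalues are used to look for Anderson localization \cite{rusek,pinheiro,ss} and to compute thresholds of random lasers \cite{laser}.

At finite density, the available information comes from simulations and from approximate theories. Pinheiro \emph{et al.} \cite{pinheiro} observed a distribution $p(\Gamma)\propto1/\Gamma$ and attributed it to localization. Skipetrov and Goetschy \cite{sg}, whose work is our starting point, simulated optically thick cubes. They found a roughly circular eigenvalue domain of size proportional to the optical thickness. They also observed an approximate $1/\Gamma$ law, questioned its link with localization, and asked for a better formula for the largest rate. They later derived self-consistent equations under a Gaussian assumption and solved them for the boundary of the eigenvalue domain of a ball \cite{gs}. Bellando \emph{et al.} \cite{bellando} fitted the exponent $-4/3$ to $p(\Gamma)$. Rigorous results are available for Hermitian Euclidean matrices \cite{bordenave}, including the sinc matrix of a cloud of fixed size \cite{angelone}. We know of no limit theorem for the complex eigenvalues of \eqref{G} at fixed density.

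In this paper we prove such a theorem for a ball, at any fixed density, for all decay rates that grow at least as a small power of $N$. There are two obstacles. The matrix is far from normal, so that replacing sums over points by integrals is not justified even when the error is small in norm. Moreover, its $N^2$ elements depend on only $3N$ random numbers, so that the usual bounds on small singular values do not apply. We overcome the second obstacle by continuing the determinant analytically to configurations in which pairs of points collide.

Several of our tools are borrowed. Logarithmic potentials and singular values are the standard route to non-Hermitian limit laws \cite{bc}. The determinant formula for the scattering matrix is classical \cite{fs}. The effect of weak noise on non-normal spectra is familiar from Jordan blocks \cite{dh}, and Cartan's estimate was used in place of a Wegner bound in \cite{bourgain}. The Fourier representation of section \ref{fourier} is a rigorous version of the one in \cite{sg}.

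\section{Summary of main results}

We set $k_0=1$. The points $\br_i$ are independent and uniform in the ball $V$ of radius $L$ centered at the origin. The density $\rho=3N/(4\pi L^3)$ is any fixed positive number, and $N\to\infty$. The resonant optical thickness along a diameter is
\[
b=8\pi\rho L=6N/L^2.
\]
We denote by $\Lambda_n=\lambda_n+\ii$ the eigenvalues of $A=\hat G+\ii$, with multiplicity. Then $\Gamma_n=\Im\Lambda_n\ge0$ and $\sum_n\Gamma_n=N$. Fix $\varepsilon\in(0,1)$, let $t=t_N$ be any sequence with $b^\varepsilon\le t\le b/\ln b$, and put
\[
\tau=\frac{t\ln t}{b}\in(0,1),\qquad X=\sqrt{\frac{bt}{\ln t}}=\frac{t}{\sqrt\tau}.
\]

\begin{itemize}
\item On every such scale, the eigenvalues have an explicit density in the complex plane.

\begin{theorem}\label{t1}
For every continuous $f(\xi,y)$ with compact support in $\{y>0\}$,
\[
\frac{\sqrt\tau}{L^2\ln t}\sum_n f\Big(\frac{\Re\Lambda_n}{X},\frac{\Gamma_n}{t}\Big)
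-\iint\limits_{\xi^2+\tau y^2\le y}f(\xi,y)\frac{(\xi^2+\tau y^2)^2}{2\pi y^4}\,\dd\xi\,\dd y\longrightarrow0
\]
in probability.
\end{theorem}

In this sense, the probability density of eigenvalues is
\begin{equation}\label{density}
p(\Lambda)\simeq\frac3\pi\Big(\frac{\ln\Gamma}{b}\Big)^3\frac{|\Lambda|^4}{\Gamma^4}
\quad\text{in the domain}\quad|\Lambda|^2\ln\Gamma\le b\,\Gamma .
\end{equation}
On the largest scale, the domain is a disk of diameter $b/\ln b$ tangent to the real axis.

\item The distribution of decay rates has the exponent $-3/2$, up to a logarithm and a cutoff.

\begin{theorem}\label{t2}
The number $n(t)$ of eigenvalues with $\Gamma_n>t$ satisfies, in probability,
\[
n(t)=\frac{4N}{5\pi}\sqrt{\frac{\ln t}{bt}}\,\Big[(3+2\tau)(1-\tau)^{3/2}+o(1)\Big].
\]
\end{theorem}

\begin{corollary}\label{cor}
For each fixed $t_0>0$, $n(t_0)=N^{5/6+o(1)}$ in probability.
\end{corollary}

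\item The top of the disk gives the fastest mode.

\begin{theorem}\label{t3}
$(\ln b/b)\max_n\Gamma_n\to1$ in probability and in the mean.
\end{theorem}
\end{itemize}

The mechanism is as follows. At the complex frequency $\bar\Lambda$ the cloud absorbs. A wave that crosses it along a chord of length $2Lu$ keeps the amplitude $\exp(-ub\Gamma/2|\Lambda|^2)$, while scattering on the disorder returns an amplitude of order $\Gamma^{-1/2}$. Eigenvalues gather where the two amplitudes are equal, and \eqref{density} is the sum over all chords. Sections \ref{frame}--\ref{proofs} turn this picture into a proof. Applications are given in section \ref{appl}.

\section{General framework}\label{frame}

Angular brackets denote expectations. We write $f\lesssim g$ for $f\le Cg$, and $f\prec g$ or $f=O_\prec(g)$ for $|f|\le(\ln L)^Cg$. Constants may depend on $\rho$, $\varepsilon$ and the parameter $C_0$ of Proposition \ref{main}, and $L$ is large. The symbols $\|\cdot\|_1$ and $\|\cdot\|_2$ denote trace and Hilbert--Schmidt norms.

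\subsection{Potential and scattering matrix}

For $z=x+\ii\eta$ with $\eta>0$, define
\begin{equation}\label{v}
v(z)=\sum_n\ln\Big|\frac{z-\bar\Lambda_n}{z-\Lambda_n}\Big|
=\frac12\sum_n\ln\Big(1+\frac{4\eta\Gamma_n}{|z-\Lambda_n|^2}\Big).
\end{equation}
This function is nonnegative, and $-\nabla^2v=2\pi\sum_n\delta_{\Lambda_n}$ in the upper half-plane. The integral of its $n$th term over $x$ is $2\pi\min(\Gamma_n,\eta)$. Hence
\begin{equation}\label{Phi}
\Phi(\eta):=\int_0^\eta n(t')\,\dd t'=\frac1{2\pi}\int_{\mathbb R}v(x+\ii\eta)\,\dd x.
\end{equation}

A \emph{channel} is an index $a=(l,m)$ of a real spherical harmonic $Y_a$. Put $\nu=l+\frac12$ and $\delta=(\ln L)^{-3}$. We call the channel \emph{open} if $\nu\le(1-\delta)L$, \emph{closed} if $\nu>(1+\delta)L$, and \emph{grazing} otherwise. There are $O(\delta L^2)$ grazing channels. Let $j(\br)$ be the vector with components $j_a(\br)=\sqrt{4\pi}\,j_l(r)Y_a(\br/r)$, where $r=|\br|$ and $j_l$ is the spherical Bessel function. Then $j(\br)^Tj(\br')=\sin|\br-\br'|/|\br-\br'|$. The standard exponential bound on $J_\nu(\nu x)$ for $x<1$ \cite[(10.14.5)]{dlmf} gives
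\begin{equation}\label{closed}
\sum_{a\ \mathrm{closed}}j_a(\br)^2\le\ee^{-\sqrt L},\qquad\br\in V.
\end{equation}

Let $F$ be the matrix with columns $j(\br_i)$. Then $A-\bar A=2\ii F^TF$ and $\|F\|_2^2=N$. For $\eta\ge1$, set
\[
R=(\bar z-A)^{-1},\qquad\cS=1+2\ii FRF^T.
\]
Here $\|R\|\le1/\eta$, and $\cS$ is the scattering matrix of an absorbing cloud. Direct computation gives
\[
1-\cS^\dagger\cS=4\eta FR^\dagger RF^T,\qquad
|\det\cS|=\Big|\frac{\det(\bar z-\bar A)}{\det(\bar z-A)}\Big|=\ee^{-v(z)}.
\]
Thus $\cS$ is a contraction, and $\Tr(1-\cS^\dagger\cS)\lesssim L^2$ by \eqref{closed}. Let $\cN(s)$ be the number of its singular values below $s$. For every configuration,
\begin{equation}\label{vN}
\cN(1/2)\lesssim L^2,\qquad v(z)=\int_0^{1/2}\cN(s)\frac{\dd s}{s}+O(L^2).
\end{equation}

Let $s_n$ and $\mu_n$ be the singular values of $\cS$ and of $M=z-A$, in increasing order. The identities $\bar M^{-1}=R-2\ii RF^T\cS^{-1}FR$ and $\cS^{-1}=1-2\ii F\bar M^{-1}F^T$ imply
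\begin{equation}\label{compare}
\frac{\min(\mu_n,1)}{3N}\le s_n\le3N\mu_n,\qquad n\le N.
\end{equation}
The other singular values of $\cS$ equal one.

\subsection{Fourier representation and typical configurations}\label{fourier}

Choose a smooth $0\le\chi\le1$ equal to one on $[0,2]$ and to zero on $[3,\infty)$. Put
\[
G_0(r)=\chi(6r)\frac{\cos r}{r},\qquad G_1(r)=\chi(r/L)\frac{\ee^{\ii r}}r-G_0(r).
\]
The function $G_1$ is smooth on $\mathbb R^3$, and $G_1(0)=\ii$. Moreover, $(\nabla^2+1)G_1$ is the sum of a fixed test function and of $\ee^{\ii r}[2\ii\chi'(r/L)+\chi''(r/L)/L]/(Lr)$. By radial integration by parts, this sum has Fourier transform $O((1+p)^{-3})$. The Fourier transform of $G_1$ is also trivially $O(L/p)$. It is therefore bounded by a constant times
\[
\omega(p)=\frac{(1+p)^{-4}}{|p-1|+1/L}.
\]
Expand $G_1$ in a Fourier series on a cube of side $10L$. Let $h(\br)$ have components $[\omega(p)/(10L)^3]^{1/2}\ee^{-\ii\mathbf p\cdot\br}$, with $\mathbf p\in(\pi/5L)\mathbb Z^3$. On $V\times V$ we have $G_1(|\br-\br'|)=h(\br)^\dagger Th(\br')$, where $T$ is diagonal and $\|T\|\lesssim1$. If $H$ has columns $h(\br_i)$, then
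\begin{equation}\label{HTH}
A=A_0+H^\dagger TH,\qquad(A_0)_{ij}=(1-\delta_{ij})G_0(|\br_i-\br_j|).
\end{equation}
The matrix $A_0$ is real symmetric and couples only points within distance $1/2$. A shell $|p-1|\le u$ with $1/L\le u\le1$ contains $O(uL^3)$ lattice points. Consequently $\|h(\br)\|^2\lesssim\ln L$, and
\[
\cT=\langle HH^\dagger\rangle=\rho\int_Vhh^\dagger\,\dd\br\le\rho\diag\omega
\]
has norm $O(L)$ and has $O(N/u)$ eigenvalues above any $u\ge\rho$.

An \emph{isolated pair} consists of two points at distance at most $r_0=L^{-\varepsilon/12}$, with no third point within distance one of either. Let $P$ be the set of points in isolated pairs. A \emph{close pair} consists of two points at distance at most $L^{-1/2}$. Let $E$ be the set of points within distance $10/\varepsilon$ of a member of a close pair. We write $A_0=A_c+A_f$, where $A_c$ contains the elements that belong to close pairs. The matrices $H_P$ and $H_E$ consist of the corresponding columns of $H$.

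\begin{lemma}\label{typical}
On an event $\Omega$ of probability $1-O(L^{-1/4})$, the following statements hold.
\begin{enumerate}
\item[(a)] The points are at least $L^{-2}$ from each other and at least $L^{-4}$ from $\partial V$. Every unit ball contains $O_\prec(1)$ points, and $|E|\le L^{7/4}$.
\item[(b)] $\|HH^\dagger-\cT\|\prec L^{1/2}$. This statement alone fails with probability $O(L^{-10})$.
\item[(c)] $\|H_E\|\prec1$, and $\|H^\dagger\alpha\|^2\prec r_0^{-3}(\|H_P^\dagger\alpha\|^2+\|\alpha\|^2)$ for all $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from first moments, in particular $\langle|E|\rangle\lesssim L^{3/2}$, and from binomial tail bounds. Frequencies $p>L^{10}$ contribute $O(L^{-17})$ to $\|H\|_2^2$, so we may work in a dimension $d$ that is polynomial in $L$. Part (b) is the matrix Bernstein inequality \cite[Theorem 1.4]{tropp}, with summands of norm $O(\ln L)$ and variance $O(L\ln L)$.

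For (c), let $Z$ be a sum of independent nonnegative matrices of norm at most $c_1$, and let $u$ be a positive integer. The matrix Chernoff inequality \cite[Theorem 1.1]{tropp}, applied to $Z+c_1u$ after conjugation by $(\langle Z\rangle+c_1u)^{-1/2}$, gives
\begin{equation}\label{chernoff}
\tfrac12\langle Z\rangle-c_1u\le Z\le2\langle Z\rangle+c_1u
\end{equation}
with probability at least $1-2d\ee^{-cu}$. Take $u=\lceil\ln^2L\rceil$.

Consider first a Poisson process of density $\rho$ in $V$. Membership in $P$ or $E$ depends on a neighborhood of bounded radius. Divide space into unit cubes and color them periodically with a bounded number of colors. For a large enough period, the contributions of cubes of one color to $HH^\dagger$, $H_PH_P^\dagger$ or $H_EH_E^\dagger$ are independent. Discard the contribution of any cube containing more than $\ln L$ points. This changes probabilities and expectations by less than any power of $1/L$, and gives $c_1\lesssim\ln^2L$.

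Throughout $V$, the intensity of $P$ is $\gtrsim r_0^3$ and that of $E$ is $\lesssim L^{-3/2}$. Hence $\langle H_PH_P^\dagger\rangle\ge cr_0^3\cT$ and $\langle H_EH_E^\dagger\rangle\le CL^{-3/2}\cT$. Summing \eqref{chernoff} over the colors proves (c) for the Poisson process. Conditioning on exactly $N$ points multiplies the failure probability by at most $C\sqrt N$.
\end{proof}

On $\Omega$, the matrix $A_c$ is supported on $E\times E$, and
\begin{equation}\label{norms}
\|H\|^2\lesssim L,\qquad\|A_f\|\prec L^{1/2},\qquad\|A_c\|\prec L^2.
\end{equation}

\begin{lemma}\label{tail}
On $\Omega$, $\#\{n:|\Lambda_n|>u\}\lesssim N/u$ for $L^{1/2+\varepsilon/4}\le u\le L$.
\end{lemma}

\begin{proof}
All singular values of $A$ are at most $L^3$. By \eqref{HTH}, \eqref{norms} and Lemma \ref{typical}, the $n$th largest is at most $CN/n+O_\prec(L^{1/2})$ for $n>2L^{7/4}$. Take $k=\lceil C'N/u\rceil\gtrsim L^2$. The geometric mean of the $k$ largest singular values is then $O(N/k)$, which is below $u$ if $C'$ is large. By Weyl's product inequality, this mean bounds the $k$th largest $|\Lambda_n|$.
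\end{proof}

\section{Smallest singular values of the Green's matrix}

A few extremely small singular values could dominate the integral \eqref{vN}. We now show that, on average, each contributes only $O(\ln L)$.

\begin{proposition}\label{small}
Let $\eta\ge L^\varepsilon$, $L^{1+\varepsilon/2}\le|z|^2\le L^4$ and $1/L\le s\le1/2$. Then
\[
\Big\langle1_\Omega\int_0^s\cN(s')\frac{\dd s'}{s'}\Big\rangle\lesssim\big(\langle\cN(s)\rangle+L^{7/4}\big)\ln L.
\]
In particular, $\langle1_\Omega v(z)\rangle\lesssim L^2\ln L$.
\end{proposition}

We first check that isolated pairs detect every approximate null vector of $M=z-A$.

\begin{lemma}\label{sample}
For these $z$, on $\Omega$, every unit vector $q$ with $\|Mq\|\le1$ satisfies $\|q_P\|\ge L^{-2}$.
\end{lemma}

\begin{proof}
Suppose otherwise. Put $\alpha=Hq$ and $\psi=H^\dagger T\alpha$, so that $(z-A_0)q=\psi+Mq$. The matrix $A_0$ does not couple $P$ to its complement and has norm at most $L^2$ on $P$. Thus $\|\psi_P\|\le3$, and Lemma \ref{typical}(c) gives $\|\psi\|^2\prec L^{\varepsilon/4}(1+\|\alpha\|^2)$. Now write
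\[
q=(z-A_f)^{-1}A_cq+(z-A_f)^{-1}(\psi+Mq).
\]
Expand the first term in powers of $A_f/z$, whose norm is $O_\prec(L^{-\varepsilon/4})$. The terms of order at most $20/\varepsilon$ are supported in $E$, and the rest have total norm $O_\prec(L^{-3})$. Therefore
\[
\|q_{E^c}\|^2\prec L^{-1-\varepsilon/4}(1+\|\alpha\|^2).
\]
It follows that $\|\alpha\|^2\le2\|H_E\|^2+2\|H\|^2\|q_{E^c}\|^2\prec1+L^{-\varepsilon/4}\|\alpha\|^2$, and so $\|\alpha\|\prec1$. This contradicts $\eta-1\le\Im q^\dagger Aq=\Im\alpha^\dagger T\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{small}]
Put $s_*=L^{-10}$, $k=\#\{n:\mu_n\le s_*\}$ and $D=\sum_n\ln^+(s_*/\mu_n)$. By \eqref{compare}, $k\le\cN(s)$, and the integral in the proposition is at most $C\cN(s)\ln L+D$.

Partition the configuration space $\mathbb R^{3N}$ into cubes of side $\epsilon_1=L^{-30}$. A cube $Q$ that meets $\Omega$ lies in $V^N$. We claim that, for any $\bx\in Q\cap\Omega$,
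\begin{equation}\label{claim}
\frac1{|Q|}\int_QD\lesssim(k(\bx)+1)\ln L.
\end{equation}
The proposition follows by minimizing $k(\bx)$ over $Q\cap\Omega$ and summing over $Q$. Indeed $k\lesssim L^2$ always, so the complement of $\Omega$ contributes $O(L^{7/4}\ln L)$. To prove \eqref{claim}, fix $\bx$ and evaluate $M$, $k$, $P$ and $\Pi=\prod_n\max(\mu_n,s_*)$ at $\bx$.

\emph{Step 1. Removing points.} We find $J\subset P$ with $|J|\le2k$ such that the matrix $M_{J^c}$ of the remaining points satisfies
\begin{equation}\label{remove}
|\det M_{J^c}|\ge\Pi L^{-Ck}.
\end{equation}
By continuity we may assume that $M$ is invertible. Write
\[
M^{-1}=U_1\diag(\mu_1^{-1},\dots,\mu_k^{-1})U_2^\dagger+O(1/s_*),
\]
where the columns of $U_1$ and $U_2$ are singular vectors. Since $M$ is symmetric, Lemma \ref{sample} applies to the ranges of both $U_1$ and $\bar U_2$. For $n\le k$, the $n$th largest singular value of $(M^{-1})_{PP}$ is therefore at least $L^{-4}/\mu_n-1/s_*$. The maximum of this number and $1$ is at least $L^{-5}s_*/\mu_n$. Taking exterior powers, we obtain a minor of $(M^{-1})_{PP}$, of size at most $k$, whose modulus is at least $L^{-Ck}\Pi/|\det M|$. The empty minor, equal to one, is allowed.

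This minor belongs to a principal submatrix $B$ of size $n\le2k$. Every minor of a symmetric matrix $B$ is at most $(2n)^{n/2}$ times its largest principal minor $|\det B_{JJ}|$. To see this, regard the minors of $B$ as the $n\times n$ minors of $(1\,|\,B)$. Exchange columns $i$ and $n+i$ for $i\in J$, and reduce by row operations to $(1\,|\,B')$. Up to signs, this divides all $n\times n$ minors by $\det B_{JJ}$. The principal minors of $B'$ thus have modulus at most one. Block inversion shows that $B'_{ij}=\pm B'_{ji}$, so the principal minors of sizes one and two give $|B'_{ij}|\le\sqrt2$. Hadamard's inequality proves the assertion. Jacobi's identity $\det(M^{-1})_{JJ}=\det M_{J^c}/\det M$ now gives \eqref{remove}.

\emph{Step 2. Colliding pairs.} Let $n\le2k$ isolated pairs meet $J$. Write the $i$th pair as $\br$, $\br+\zeta_i^0\mathbf n$, where $|\mathbf n|=1$, $0<\zeta_i^0\le r_0$, and the second point belongs to $J$. Replace $\zeta_i^0$ by a complex number with $|\zeta_i|\le1/10$. The element of $A$ within the pair continues as $\ee^{\ii\zeta_i}/\zeta_i$. The other affected elements are holomorphic and bounded, because the pairs are isolated. Hence
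\[
f(\zeta)=\det M(\zeta)\prod_i\zeta_i^2
\]
is holomorphic. It is the determinant of $M(\zeta)$ with both rows of the $i$th pair multiplied by $\zeta_i$. That matrix has elements $O(L^2)$ and differs from $M$ by rank at most $3n$. By interlacing of singular values, $|f|\le\Pi L^{Ck}$.

Consider one pair. Let $M'$ be the matrix without it, and let $g$ be the vector of Green's functions from $\br$ to the other points. The Schur complement formula gives
\[
\zeta^2\det M(\zeta)=-\det M'\,\big[1+2\zeta(\ii+g^TM'^{-1}g)\big]+O(\zeta^2).
\]
Its value at $\zeta=0$ is minus the determinant with both points removed. Applying $\frac12\partial_\zeta-z$ at $\zeta=0$ gives $\det M'\,(z-\ii-g^TM'^{-1}g)$, which is the determinant with only the second point removed. Both identities extend by continuity to singular $M'$. Apply the appropriate operation to each pair. By Cauchy's inequalities and \eqref{remove},
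\[
\sup_{|\zeta_i|\le r_0}|f|\ge\Pi L^{-Ck}.
\]
The function $\ln\sup\{|f|:|\zeta_i-\zeta_i^0|\le u\}$ is convex in $\ln u$. We have bounded it from above at $u=1/20$ and from below at $u=2r_0$. Since $r_0$ and $\epsilon_1$ are fixed negative powers of $L$, its value at $u=\epsilon_1$ is at least $\ln\Pi-C'k\ln L$. Thus some complex configuration within sup-distance $\epsilon_1$ of $\bx$ has $|\det M|\ge\Pi L^{-C'k}$.

\emph{Step 3. Averaging over the cube.} On the complex polydisk of radius $\epsilon_0=L^{-25}$ about $\bx$, the matrix $M$ is holomorphic and changes in norm by at most $CNL^4\epsilon_0\le s_*/N$. On this polydisk,
\[
\Upsilon:=\ln(\ee\Pi)-\ln|\det M|\ge D\ge0.
\]
Let $\Upsilon_*(u)$ be the minimum of $\Upsilon$ on the polydisk of radius $u$. It is concave in $\ln u$, and $\Upsilon_*(\epsilon_1)\lesssim(k+1)\ln L$ by Step 2. Since $\Upsilon_*(\epsilon_0)\ge0$ and $\epsilon_0/\epsilon_1=L^5$, concavity gives $\Upsilon_*(\epsilon_1)-\Upsilon_*(100\epsilon_1)\lesssim k+1$. The function $\tilde\Upsilon=\Upsilon-\Upsilon_*(100\epsilon_1)$ is therefore nonnegative on the polydisk of radius $100\epsilon_1$. It is $O(k+1)$ at some point $\bx^*$ of the polydisk of radius $\epsilon_1$.

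We use Cartan's estimate \cite[Lecture 11]{levin} in the following form. If $f$ is holomorphic with $|f|\le1$ on $|\zeta|\le10$, and $|f(\zeta_0)|\ge\ee^{-d}$ for some $|\zeta_0|\le1$, then
\[
\big|\{\zeta\in[-1,1]:|f(\zeta)|<\ee^{-ud}\}\big|\le C\ee^{-cu}.
\]
On the line $\Re\bx^*+\zeta\Im\bx^*$, it gives a real point where $\tilde\Upsilon\lesssim k+1$. On the line from the center of $Q$ through that point, it gives such a point $\bx'$ inside $Q$. Finally, a uniform point of $Q$ can be written as $\bx'+\zeta(\mathbf y-\bx')$ with $\mathbf y\in\partial Q$. Here $\zeta\in[0,1]$ is independent of $\mathbf y$ and has density at most $3N$. A third application shows that $\tilde\Upsilon>Cu(k+1)$ on a fraction $O(N\ee^{-cu})$ of $Q$. The mean of $\tilde\Upsilon$ over $Q$ is thus $O((k+1)\ln N)$, which proves \eqref{claim}.
\end{proof}

\section{Scattering by the effective medium}

Let $\cG$ be the operator on $L^2(V)$ with kernel $G(\br,\br')=\ee^{\ii|\br-\br'|}/|\br-\br'|$, and let $\cJ f=\int_Vjf\,\dd\br$. Then $\cG-\bar\cG=2\ii\cJ^T\cJ$, and $\|\cJ\|^2\le\|\cG\|\lesssim L$ by section \ref{fourier}. Take $U\in\mathbb C$ with $\Im U>0$ and $|U|\le L^{-1/2}$. Positivity of $\cJ^T\cJ$ gives
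\begin{equation}\label{diss}
\|(1-U\cG)^{-1}\|\le|U|/\Im U.
\end{equation}
The scattering states, Green's operator and scattering coefficients of the homogeneous ball are
\[
\varphi_a=(1-U\cG)^{-1}j_a,\qquad K=(1-U\cG)^{-1}\cG,\qquad S_l=1+2\ii U\int_Vj_a\varphi_a\,\dd\br.
\]
Put $\kappa=\sqrt{1+4\pi U}$ and $K_\kappa(\br,\br')=\ee^{\ii\kappa|\br-\br'|}/|\br-\br'|$. An open channel corresponds to a chord of length $d_l=2\sqrt{L^2-\nu^2}$.

\begin{lemma}\label{mf}
\begin{enumerate}
\item[(a)] In every channel, $1-|S_l|^2=4\Im U\,\|\varphi_a\|^2$, and the part of $K-K_\kappa$ in that channel has the form $c_l\varphi_a(\br)\varphi_a(\br')$.
\item[(b)] Uniformly in open channels, $c_l=O_\prec(|U|+1/L)$ and
\[
|S_l|=\exp[-(1+o(1))\,d_l\Im\kappa]+O_\prec(|U|+1/L).
\]
\item[(c)] Let $\varphi=(\varphi_a)_{a\ \mathrm{open}}$. For any points $\br_i\in V$ and complex numbers $f_i$,
\[
\Big\|\sum_if_i\varphi(\br_i)\Big\|^2\lesssim\sum_{i,j}\frac{|f_i||f_j|}{1+|\br_i-\br_j|}.
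\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi^\pm(r)=rh_l^{(1,2)}(r)$ be the Riccati--Hankel functions, and set $m_\kappa^\pm=\kappa(\xi^\pm)'(\kappa L)/\xi^\pm(\kappa L)$. Write $\varphi_a=\sqrt{4\pi}\,u(r)Y_a/r$. On $(0,L)$, the function $u$ is a regular solution of $-u''+l(l+1)u/r^2=\kappa^2u$. At $L$ it matches $(\xi^-+S_l\xi^+)/2$ in value and derivative. Computing $\Im(\bar uu')(L)$ from both sides gives the first identity of (a).

The radial Green's functions $g$ and $g_\kappa$ of $K/4\pi$ and $K_\kappa/4\pi$ belong to this same equation. Their logarithmic derivatives at $L$ are $m_1^+$ and $m_\kappa^+$. Their difference is therefore $c_lu(r)u(r')$. Evaluation at $r=r'=L$ gives
\begin{equation}\label{cl}
c_l=\frac{m_1^+-m_\kappa^+}{(u'-m_1^+u)(u'-m_\kappa^+u)}\Big|_{r=L}.
\end{equation}
The Wronskian of $\xi^\pm$ gives $\Im m_1^+=|\xi^+(L)|^{-2}$ and $|u'(L)-m_1^+u(L)|=|\xi^+(L)|^{-1}$. Also $|u(L)|\le|\xi^+(L)|$.

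For open channels and $|\zeta-L|\le\delta L/2$, Debye's approximation with error bounds \cite[Chapter 10]{olver} reads
\[
\xi^\pm(\zeta)=(1-\nu^2/\zeta^2)^{-1/4}\,\ee^{\pm\ii\Theta(\zeta)}\,[1+O_\prec(1/L)].
\]
Here $\Theta$ is real on the real axis and $\Theta'=(1-\nu^2/\zeta^2)^{1/2}$. By Cauchy's inequality,
\[
m_\kappa^\pm=\pm\ii(\kappa^2-\nu^2/L^2)^{1/2}+O_\prec(1/L).
\]
Thus $m_\kappa^\pm-m_1^\pm=O_\prec(|U|+1/L)$ and $|m_1^+-m_1^-|\gtrsim\sqrt\delta$. The bound on $c_l$ follows from \eqref{cl}. Inside the ball, $u$ is proportional to $\xi^-(\kappa r)+\xi^+(\kappa r)$. Solving the two matching equations gives
\[
|S_l|=|\xi^+(\kappa L)/\xi^-(\kappa L)|+O_\prec(|U|+1/L).
\]
Since $2\Im\Theta(\kappa L)=(1+o(1))d_l\Im\kappa$, this proves (b).

For (c), let $f$ be a real finite combination of point masses on $(0,L]$, and put $y=\int g(\cdot,r)\,\dd f(r)$. Then $|y(L)|=|\xi^+(L)|\,|\int u\,\dd f|$. Integration by parts gives
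\[
\Im\iint g\,\dd f\,\dd f=\Im\kappa^2\int_0^L|y|^2\,\dd r+\Im m_1^+\,|y(L)|^2\ge\Big|\int u\,\dd f\Big|^2.
\]
In open channels $|c_l|\le1/2$, so $|\int u\,\dd f|^2\le2\Im\iint g_\kappa\,\dd f\,\dd f$. The right side is nonnegative in every channel, because $\Im\kappa^2>0$. Summing over channels gives, for real $f_i$,
\[
\Big\|\sum_if_i\varphi(\br_i)\Big\|^2\le2\sum_{i,j}f_if_j\Im K_\kappa(\br_i,\br_j).
\]
Use $|\Im K_\kappa(\br,\br')|\lesssim1/(1+|\br-\br'|)$, and split complex $f_i$ into real and imaginary parts.
\end{proof}

\section{Singular value distribution of the scattering matrix}

Define the continuously differentiable function
\[
\cV(\theta)=\int_0^1u\min(u\theta,1)\,\dd u=
\begin{cases}\theta/3,&0\le\theta\le1,\\ 1/2-1/(6\theta^2),&\theta\ge1.\end{cases}
\]

\begin{proposition}\label{main}
Fix $C_0>1$ and put $\theta=b\eta/(|z|^2\ln\eta)$. Uniformly for $\eta\ge L^\varepsilon$ and $1/C_0\le\theta\le C_0$,
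\[
\big\langle1_\Omega\,|v(z)-L^2\ln\eta\;\cV(\theta)|\big\rangle=o(L^2\ln L).
\]
\end{proposition}

The proof occupies this section. Set
\[
\sigma=\eta^{-1/2},\qquad w=1/(\bar z-\ii),\qquad U=\rho w.
\]
The assumptions imply $L^{-1/2}\le\sigma\le L^{-\varepsilon/2}$ and $L|w|^2\prec\sigma^2$, and $\Im w$ is of order $\ln L/L$. Both Proposition \ref{small} and Lemma \ref{mf} apply. In open channels,
\begin{equation}\label{Sl}
|S_l|=\sigma^{(1+o(1))\theta d_l/2L}+O_\prec(\sigma^2).
\end{equation}

\subsection{Single scattering in the effective medium}

We write $Z=\cO(s)$ if, with probability $1-o(1)$, the operator $Z$ is the sum of an operator of norm $O_\prec(s)$ and one of rank $o(L^2)$. This notation respects sums and products. By Markov's inequality, $\langle\|Z\|_2^2\rangle\prec L^2s^2$ implies $Z=\cO(s)$.

\begin{lemma}\label{born}
On the open channels, let
\[
W=\diag(S_l)+2\ii w\sum_i\big[\varphi(\br_i)\varphi(\br_i)^T-\langle\varphi(\br_i)\varphi(\br_i)^T\rangle\big].
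\]
Then $W=\diag(S_l)+\cO(\sigma)$ and $\cS=(W\oplus1)+\cO(\sigma^2)$.
\end{lemma}

\begin{proof}
The superscript $>$ denotes the part of a kernel or vector in the closed channels, and $<$ denotes the rest. By \eqref{closed}, it suffices to consider the block $\cS^<$. Put $\varpi(\br)=\ln L+L/r$.

\emph{Kernel bounds.} The $<$ part of a convolution with radial symbol $f$ has kernel
\[
\frac1{2\pi^2}\int_0^\infty p^2f(p)\,j^<(p\br)^Tj^<(p\br')\,\dd p.
\]
Use $\|j^<\|\le1$ for $p\le2$, and $\int_0^\infty j_l(p)^2\,\dd p=\pi/(4l+2)$ for $p>2$. This gives
\[
\int_0^\infty\frac{p^2\|j^<(p\br)\|^2}{|p^2-u|+1/L}\,\dd p\lesssim\varpi(\br),\qquad\tfrac12\le u\le2.
\]
Applied to the symbol of $G_0+G_1$, this shows that $|G^<(\br,\br)|\lesssim\varpi(\br)$. Applied to $4\pi/(p^2-\kappa^2)$, it gives $K_\kappa^<(\br,\br')=e_0(\br)^T\cU_0e_0(\br')$, where
\[
e_0(\br)=\big(p\,|p^2-\kappa^2|^{-1/2}j^<(p\br)\big)_{p>0},\qquad\|e_0(\br)\|^2\lesssim\varpi(\br),\qquad\|\cU_0\|\lesssim1.
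\]
With $e=(e_0,(\varphi_a)^<)$ and $\cU=\cU_0\oplus\diag(c_l)$, we have $K^<(\br,\br')=e(\br)^T\cU e(\br')$.

In a closed channel, let $y$ be the free radial Green's function with source at $r$. Put $I=\int_0^L(|y'|^2+l^2|y|^2/r'^2)\,\dd r'$. Since $|\xi^+|$ is nonincreasing on the positive axis, $\Re m_1^+\le0$. The real part of the energy identity then gives $\delta I\lesssim|y(r)|$. Also $|y(r)|^2\le2\int_0^r|yy'|\le rI/l$. Thus $I\prec r/l$ and $\int_0^L|y|^2\prec rL^2/l^3$. Summing with weights $(2l+1)/r^2$ yields
\begin{equation}\label{row}
\int_V|G^>(\br',\br)|^2\,\dd\br'\prec L/r.
\end{equation}

\emph{An exact equation.} Define $B_{ij}=G^>(\br_i,\br_j)$ for $i\ne j$, and $B_{ii}=-G^<(\br_i,\br_i)$. Since $\Im B\ge-1$, the matrix $w^{-1}-B$ is invertible. Let $\mathbf e$ have columns $e(\br_i)$, and set
\[
Z=\mathbf e(w^{-1}-B)^{-1}\mathbf e^T-U\int_Vee^T\,\dd\br.
\]
For an incoming vector $f$ in the $<$ channels, put
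\[
q=RF^Tf,\qquad\Psi=j^Tf+\sum_iG^<(\cdot,\br_i)q_i,\qquad\mu=\sum_iq_i\delta_{\br_i}-U\Psi\,1_V\dd\br.
\]
Then $(w^{-1}-B)q=(\Psi(\br_i))_i$ and $(1-U\cG)\Psi=j^Tf+\cG^<\mu$. Hence $\Psi=e^T(\iota f+\cU y)$, where $y=\int e\,\dd\mu$ and $\iota f=(0,f)$. Substitute this into the definition of $y$ and into $\cS^<f=f+2\ii F^<q$. Using $\varphi_a=j_a+UKj_a$ and the symmetry of $K$, we obtain
\begin{equation}\label{exact}
y=Z(\iota f+\cU y),\qquad\cS^<f=\diag(S_l)f+2\ii\,\iota^Ty.
\end{equation}

\emph{Estimates.} Set the grazing components $\varphi_a$ of $e$, and the corresponding $c_l$, to zero. This changes $Z$ and $\cU$ by rank $o(L^2)$. Afterwards $\|e\|^2\lesssim\varpi$ and $\|\cU\|\lesssim1$, by Lemma \ref{mf}. Write $Z=Z_1+Z_2$, with
\[
Z_1=w(\mathbf e\mathbf e^T-\langle\mathbf e\mathbf e^T\rangle),\qquad Z_2=(w\mathbf e)(1-wB)^{-1}(wB\mathbf e^T).
\]
By independence and \eqref{row}, each of $Z_1$, $w\mathbf e$ and $wB$ has mean squared Hilbert--Schmidt norm $\prec|w|^2\int_V\varpi^2\prec L^2\sigma^2$. The $i$th row of $B\mathbf e^T$ is
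\[
\sum_{j\ne i}G^>(\br_i,\br_j)e(\br_j)^T-G^<(\br_i,\br_i)e(\br_i)^T.
\]
Given $\br_i$, the summands are independent. They have mean zero, because $e$ has no part in the closed channels. Their total variance, summed over $i$, is $\prec\int_V\varpi^2\prec L^3$. For the last term, we may assume that no point lies within $1/L$ of the origin, and use $\int_{1/L<r<L}\varpi^3\prec L^3$.

Thus $Z_1$, $w\mathbf e$, $wB$ and $wB\mathbf e^T$ are all $\cO(\sigma)$. It follows that $(1-wB)^{-1}=\cO(1)$ and $Z_2=\cO(\sigma^2)$. In \eqref{exact}, collect the terms of rank $o(L^2)$ and solve for $y$ by a Neumann series. The map $f\mapsto y$ equals $Z_1\iota+\cO(\sigma^2)$, which proves the lemma.
\end{proof}

\subsection{Lower bound produced by the disorder}

Many of the coefficients \eqref{Sl} can be much smaller than $\sigma$. The random part of $W$ raises almost all the corresponding singular values to about $\sigma$. The proof uses reciprocity, $W^T=W$.

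\begin{lemma}\label{floor}
For fixed $0<\gamma<1/10$ and $s=\sigma^{1+\gamma}$, we have $\langle\cN(s)\rangle=o(L^2)$.
\end{lemma}

\begin{proof}
By Lemma \ref{born} and \eqref{vN}, it suffices to show that $f(W)=\Tr s^2(WW^\dagger+s^2)^{-1}$ has mean $o(L^2)$. Put
\[
\mathsf H=\begin{pmatrix}0&W\\W^\dagger&0\end{pmatrix},\qquad\mathsf G=(\mathsf H-\ii s)^{-1},\qquad\text{so that}\quad f(W)=\frac s2\Im\Tr\mathsf G.
\]
The derivatives of $f$ of orders $n=1,2,3$ in a direction $\Delta$ are $O(\|\Delta\|_1^n/s^n)$.

The summands in $W$ are independent, centered and of trace norm $O(|w|)$. Multiply them by independent standard real Gaussian variables $g_i$. This preserves their first two moments. Replacing the summands one at a time and using Taylor's formula, as in Lindeberg's method \cite{chatterjee}, changes $\langle f\rangle$ by at most
\[
CN|w|^3/s^3\prec L^{3/2}\sigma^{-3\gamma}=o(L^2).
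\]
Dropping the centering then costs $O(\sqrt N|w|/s)=o(L^2)$. We may therefore take
\[
W=\diag(S_l)+2\ii w\sum_ig_i\varphi_i\varphi_i^T,\qquad\varphi_i=\varphi(\br_i).
\]

The matrix $\langle\sum_i\varphi_i\varphi_i^\dagger\rangle$ is diagonal, with elements $(1-|S_l|^2)/(4\Im w)$. By \eqref{Sl}, $1-|S_l|^2\gtrsim(\ln L)^{-1/2}$. Hence \eqref{chernoff} gives, with probability $1-o(1)$,
\begin{equation}\label{frameb}
L/\ln^2L\le\sum_i\varphi_i\varphi_i^\dagger\le L.
\end{equation}
Since $f\lesssim L^2$, we may fix a configuration in $\Omega$ that satisfies \eqref{frameb} and average over the $g_i$ only. On $\Omega$, $\sum_j(1+|\br_i-\br_j|)^{-3}\prec1$. By Young's inequality, the kernel in Lemma \ref{mf}(c) maps $\ell^{6/5}$ to $\ell^6$ with norm $O_\prec(1)$. By duality, $\sum_i|u^T\varphi_i|^6\prec1$ for every unit vector $u$. Together with \eqref{frameb} and the Cauchy--Schwarz inequality, this gives
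\begin{equation}\label{four}
\sum_i|u^T\varphi_i|^4\prec L^{1/2}.
\end{equation}

Write $\mathsf H=\mathsf H_0+\sum_ig_i\mathsf A_i$. Each $\mathsf A_i$ has rank at most two and norm $O(|w|)$. As in \cite{ht}, Gaussian integration by parts gives
\[
(\mathsf H_0-\ii s-\Sigma)\mathsf M=1+\mathsf E,
\]
where
\[
\mathsf M=\langle\mathsf G\rangle,\qquad\Sigma=\sum_i\mathsf A_i\mathsf M\mathsf A_i,\qquad\mathsf E=\sum_i\langle\mathsf A_i(\mathsf G-\mathsf M)\mathsf A_i\mathsf G\rangle.
\]
By the Gaussian Poincar\'e inequality and \eqref{four}, a matrix element of $\mathsf G$ between fixed unit vectors has variance $O_\prec(|w|^2L^{1/2}/s^4)$. Therefore $\|\mathsf E\|_1\prec N|w|^3L^{1/4}/s^3$. Also $\|\Sigma\|\le\|\sum_i\mathsf A_i^2\|/s\prec\sigma^2/s$.

Let $\mathsf M'=(\mathsf H_0-\ii s-\Sigma)^{-1}$. Since $\Im\Sigma\ge0$, the matrix $(s+\Im\Sigma)^{1/2}\mathsf M'(s+\Im\Sigma)^{1/2}$ has norm at most one. Hence $|\Tr(\Im\Sigma\,\mathsf M')|\lesssim L^2$, and $\mathsf M=\mathsf M'(1+\mathsf E)$ gives
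\[
\Tr(\Im\Sigma\,\Im\mathsf M)\le CL^2+\|\Sigma\|\,\|\mathsf E\|_1/s\le CL^2+O_\prec(L^{7/4}\sigma^{-5\gamma})\lesssim L^2.
\]
Because $W$ is symmetric, $\Im\mathsf M=\mathsf Q\oplus\bar{\mathsf Q}$ with $\mathsf Q=\langle s(WW^\dagger+s^2)^{-1}\rangle$. The left side is then
\[
8|w|^2\sum_i(\varphi_i^\dagger\mathsf Q\varphi_i)^2\ge\frac{8|w|^2}{N}\Big(\frac{L\Tr\mathsf Q}{\ln^2L}\Big)^2.
\]
Since $|w|\ge\sigma L^{-1/2}$, we obtain $\Tr\mathsf Q\prec L^2/\sigma$. Thus $\langle f\rangle=s\Tr\mathsf Q\prec L^2\sigma^\gamma$, which is $o(L^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
The number of open channels with $d_l>2Lu$ is $L^2(1-u^2)_++o(L^2)$. By Lemma \ref{born}, \eqref{Sl} and \eqref{vN}, for each fixed $y\in(0,1)$,
\[
\big\langle|\cN(\sigma^y)-L^2(1-y^2/\theta^2)_+|\big\rangle=o(L^2).
\]
In \eqref{vN}, the range $s>\sigma$ therefore contributes
\[
\frac{L^2\ln\eta}2\int_0^1(1-y^2/\theta^2)_+\,\dd y=L^2\ln\eta\;\cV(\theta),
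\]
with a mean absolute error $o(L^2\ln L)$. The range $\sigma^{1+\gamma}<s<\sigma$ contributes $O(\gamma L^2\ln L)$. By Proposition \ref{small} and Lemma \ref{floor}, the remaining range contributes $o(L^2\ln L)$ in the mean on $\Omega$. Let $L\to\infty$ and then $\gamma\to0$.
\end{proof}

\section{Eigenvalue distribution of the Green's matrix}\label{proofs}

\subsection{Density of eigenvalues and of decay rates}

We apply the preceding results with $\varepsilon/2$ in place of $\varepsilon$. Put
\[
v_N(\xi,y)=\frac{v(X\xi+\ii ty)}{L^2\ln t},\qquad v_\tau(\xi,y)=\cV\Big(\frac y{\xi^2+\tau y^2}\Big).
\]
Let $y$ range over a compact subset of $(0,\infty)$. Proposition \ref{main} gives $\langle1_\Omega|v_N-v_\tau|\rangle\to0$, uniformly for $\xi$ in compact sets that exclude zero.

Near $\xi=0$ we use that $v$ is nonnegative and superharmonic, so that it dominates its Poisson integral over a horizontal line. This gives
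\[
\int_{|x|<uX}v(x+\ii\eta)\,\dd x\le2\pi uX\,v(\ii\eta+\ii uX).
\]
By Proposition \ref{small}, for each fixed $u>0$ and large $L$,
\begin{equation}\label{center}
\Big\langle1_\Omega\int_{|\xi|<u}v_N\,\dd\xi\Big\rangle\lesssim u.
\end{equation}
For $|x|>uX$, a term of \eqref{v} with $|\Lambda_n|\le uX/2$ is at most $8\eta\Gamma_n/x^2$. By Lemma \ref{tail}, there are $O(N/uX)$ other terms, and each has integral at most $2\pi\eta$. Since $\sum_n\Gamma_n=N$ and $tN/X^2=L^2\ln t/6$, on $\Omega$ we have
\begin{equation}\label{wings}
\int_{|\xi|>u}v_N\,\dd\xi\lesssim1/u.
\end{equation}
The function $v_\tau$ also satisfies \eqref{center} and \eqref{wings}. Consequently, uniformly in $y$,
\begin{equation}\label{L1}
\Big\langle1_\Omega\int_{\mathbb R}|v_N-v_\tau|\,\dd\xi\Big\rangle\longrightarrow0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
The normalized counting measure in the theorem is $-(\partial_y^2+\tau\partial_\xi^2)v_N/2\pi$. For smooth test functions, \eqref{L1} allows us to replace $v_N$ by $v_\tau$. The function $\theta=y/(\xi^2+\tau y^2)$ satisfies
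\[
(\partial_y^2+\tau\partial_\xi^2)\theta=0,\qquad(\partial_y\theta)^2+\tau(\partial_\xi\theta)^2=(\xi^2+\tau y^2)^{-2}.
\]
Since $\cV'$ is continuous and $\cV''(\theta)=-\theta^{-4}1_{\theta>1}$, we obtain the stated density. The measures are positive, so continuous test functions follow by approximation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2} and Corollary \ref{cor}]
By \eqref{Phi} and \eqref{L1}, for each fixed $y>0$,
\[
\frac{\Phi(ty)}{L^2X\ln t}-\Phi_\tau(y)\to0\quad\text{in probability},
\]
where
\[
\Phi_\tau(y)=\frac1{2\pi}\int_0^1u\,\dd u\int_{\mathbb R}\min\Big(\frac{uy}{\xi^2+\tau y^2},1\Big)\dd\xi.
\]
The derivative of the inner integral with respect to $y$ is $2(u/y-\tau)_+^{1/2}$. Thus $\Phi_\tau'(y)$ is jointly continuous for $y>0$ and $\tau\in[0,1]$, and
\[
\Phi_\tau'(1)=\frac1\pi\int_\tau^1u\sqrt{u-\tau}\,\dd u=\frac2{15\pi}(3+2\tau)(1-\tau)^{3/2}.
\]
Since $n$ is monotone, $n(t)$ lies between the difference quotients of $\Phi$ on $[t(1-h),t]$ and on $[t,t(1+h)]$. Let $N\to\infty$ and then $h\to0$. The identity $L^2X\ln t/t=6N\sqrt{\ln t/(bt)}$ gives Theorem \ref{t2}.

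For fixed $t_0$ and large $N$, we have $n(b^\varepsilon)\le n(t_0)\le\Phi(b^\varepsilon)/t_0$. The two bounds are $L^{5/2\mp\varepsilon/2+o(1)}$. Since $\varepsilon$ is arbitrary, the corollary follows.
\end{proof}

\subsection{The largest decay rate}

\begin{proof}[Proof of Theorem \ref{t3}]
Fix $\gamma\in(0,1)$. Theorem \ref{t2} with $t=(1-\gamma)b/\ln b$ gives the lower bound. For the upper bound, suppose that a configuration in $\Omega$ has an eigenvalue $z$ with $\eta=\Im z\ge(1+\gamma)b/\ln b$. Let $q$ be an eigenvector and $\alpha=Hq$. Since $A_0$ is Hermitian, $\alpha\ne0$ and
\[
\alpha=H(z-A_0)^{-1}H^\dagger T\alpha.
\]
Write
\[
(z-A_0)^{-1}=z^{-1}+z^{-1}(z-A_0)^{-1}A_f+z^{-1}(z-A_0)^{-1}A_c.
\]
The left side has norm at most $1/\eta$, and the second term on the right has norm $O_\prec(L^{-3/2})$. The third term therefore has norm $O_\prec(1/L)$. It vanishes on vectors supported outside $E$. Lemma \ref{typical} and \eqref{norms} now give
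\begin{equation}\label{quasi}
\|\alpha-\cT T\alpha/z\|\prec L^{-1/2}\|\alpha\|.
\end{equation}
In particular, $|z|\lesssim L$.

Put $\Psi(\br)=h(\br)^\dagger T\alpha$ on $V$. Then $\cT T\alpha=\rho\int_Vh\Psi\,\dd\br$, so \eqref{quasi} gives $\|\alpha\|\prec L^{-1/2}\|\Psi\|$. The map $\alpha\mapsto\Psi$ has norm $O(L^{1/2})$. Apply it to \eqref{quasi}, and note that convolution with $G_0$ is bounded. We find $\|(1-\rho\cG/z)\Psi\|\prec L^{-1/2}\|\Psi\|$.

Set $U=\rho/\bar z$ and $f=\bar\Psi$. Complex conjugation and \eqref{diss}, in which $|U|/\Im U=|z|/\eta\prec1$, give
\[
f=f_0-2\ii U(1-U\cG)^{-1}\cJ^T\cJ f,\qquad\|f_0\|\prec L^{-1/2}\|f\|.
\]
Applying $\cJ$ yields $\diag(S_l)\cJ f=\cJ f_0$. Since $|U|\,\|\cJ\|^2\prec1$ and $f\ne0$, it follows that
\begin{equation}\label{contra}
\inf_l|S_l|\prec L^{-1/2}.
\end{equation}

We show that this is impossible. In open channels, $d_l\Im\kappa\le(1+o(1))\,b/2\eta$, so Lemma \ref{mf}(b) gives $|S_l|\ge L^{-1/(2+\gamma)}$. In the other channels, Lemma \ref{mf}(a) and \eqref{diss} give
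\[
1-|S_l|^2\le4\rho\|j_a\|^2/\eta.
\]
For closed channels this is $o(1)$ by \eqref{closed}. For grazing channels, Lommel's integral and Debye's approximation at $L'=(1+3\delta)L$ give
\[
\|j_a\|^2\le2\pi^2\int_0^{L'}rJ_\nu(r)^2\,\dd r
=\pi^2\big[L'^2J_\nu'(L')^2+(L'^2-\nu^2)J_\nu(L')^2\big]\lesssim L\sqrt\delta.
\]
Thus $1-|S_l|^2\lesssim\sqrt\delta\ln L=o(1)$ in these channels as well. This contradicts \eqref{contra}.

Finally, $\max_n\Gamma_n\le\min(N,C\|H\|^2)$. By Lemma \ref{typical}, the complement of $\Omega$ contributes $O(L^{3/4})$ to its mean. This gives convergence in the mean.
\end{proof}

\section{Applications}\label{appl}

All statements below concern scalar waves in a ball at fixed density, as $N\to\infty$.

\subsection{Cooperative emission}

The sinc matrix $\Im A$ is often used as a substitute for $A$ in studies of cooperative decay \cite{agk}. By \eqref{closed}, it has only $O(N^{2/3})$ eigenvalues above one. Corollary \ref{cor} shows that $A$ has $N^{5/6+o(1)}$ superradiant modes. The real part of the interaction thus changes the exponent of their number. It also lowers the fastest rate. The largest eigenvalue of $\Im A$ is of order $b$, while that rate is asymptotic to $b/\ln b$. Theorem \ref{t3} answers, for the ball, the question about $\langle\max\Im\lambda\rangle$ raised in \cite{sg}.

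\subsection{Decay rates and Anderson localization}

For $b^\varepsilon\le\Gamma\ll b/\ln b$, Theorem \ref{t2} is the integrated form of
\[
p(\Gamma)\simeq\frac6{5\pi}\sqrt{\frac{\ln\Gamma}b}\;\Gamma^{-3/2}.
\]
Neither the exponent $-1$ of \cite{pinheiro,sg} nor the exponent $-4/3$ of \cite{bellando} can therefore persist in this range as $N\to\infty$. The exponent $-3/2$ is also predicted for resonances of diffusive systems \cite{kottos}. Here it results from ballistic propagation along chords.

The formula depends on the density only through $b$. It is the same below and above the density $\rho\simeq0.08\,k_0^3$ at which simulations find the onset of localization \cite{ss}. To leading order, this part of $p(\Gamma)$ cannot detect the transition. Our results do not exclude a $1/\Gamma$ law for very small rates in a selected frequency band.

\subsection{Random lasers}

To leading logarithmic order, the boundary in \eqref{density} agrees with the boundary equation derived under a Gaussian assumption in \cite[equation (24)]{gs}. That equation was proposed for low densities. Theorem \ref{t1} establishes its leading form at every fixed density and supplies the density of eigenvalues inside.

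In the model of \cite{laser}, a cloud pumped incoherently at a rate $W_p>1$ has an unstable mode for each eigenvalue with $\Im\lambda>(1+W_p)^2/(W_p-1)$. By Theorem \ref{t3}, the largest pump at which the cloud lases is asymptotic to $b/\ln b$. For $b^\varepsilon\le W_p\le(1-\varepsilon)b/\ln b$, the number of linearly unstable modes is given asymptotically by Theorem \ref{t2} with $t=W_p$.

\section{Conclusion}

For a ball at any fixed density, we have determined the distribution of the eigenvalues of the scalar Green's matrix with decay rates above $b^\varepsilon$. They follow the density \eqref{density}, their rates follow a $\Gamma^{-3/2}$ law with a logarithmic factor, and the rates end at $b/\ln b$. The proof makes no Gaussian assumption on the matrix and adds no noise to it.

We have not estimated the speed of convergence. We expect it to be logarithmic, so that the finite-size fits of \cite{sg,bellando} can differ appreciably from these limits. The distribution of rates of order one and smaller, other sample shapes and vector waves are not determined here.

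\end{document}
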